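# A Short Proof of the Calmness Criterion for Convexity with Respect to min-Type Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $1\le k\le n$, Ginchev characterized the $\mathcal H_k^0$-convexity of a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ at a point by a subgradient condition and a uniform calmness condition along a subspace of codimension $k-1$. We give a short self-contained proof of this theorem in its full generality. Necessity follows by comparison with a Lipschitz function. For sufficiency, the space is covered by $k$ cones, and on each cone the triangle inequality supplies an affine minorant. We also recover Ginchev's results for $k\ge n+1$ and his sufficient condition for lower semicontinuous functions with bounded domain.

**Key words:** *abstract convexity, min-type functions, calmness, positive basis*

**Mathematics Subject Classification:** *49J52, 49N15*

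## 1 Introduction

Abstract convex analysis studies upper envelopes of functions from a prescribed family. An important family consists of the minima of $k$ linear functions on $\mathbb R^n$, shifted by constants. Its envelopes are called $\mathcal H_k$-convex. Rubinov [8] treats the case $k\ge n+1$. For $k=n$, Crespi, Ginchev, Rocca and Rubinov [1], [2] studied the stronger property of $\mathcal H_k^0$-convexity, in which the linear functions must agree at the point under consideration. The corresponding subdifferentiability for $k<n$ is discussed in [4].

The main result of Ginchev [5, Theorem 3.1] characterizes $\mathcal H_k^0$-convexity at a point, for every $1\le k\le n$, through calmness along a subspace $L$. His proof of necessity estimates difference quotients in two separate cases. His proof of sufficiency encloses the unit ball of $L^\perp$ in a simplex and compares their support functions. It then assembles a minorant using orthogonal projections and an orthonormal basis of $L$, and checks by computation that the minorant belongs to the required class.

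The purpose of this paper is to give a simpler proof. For necessity we keep Ginchev's choice of $L$, and a single comparison replaces the estimates. For sufficiency we first choose the regions on which the minorant is to be affine. They are the $k$ cones determined by $L$ and by $k$ vectors with sum zero. On each cone the triangle inequality turns calmness into an affine lower bound, and these bounds agree on $L$ by construction.

The ingredients are classical. The vectors form a minimal positive basis of a complement of $L$, as in Davis [3]. The link between calmness at a single point and Lipschitz minorants is stated, for instance, by Gorokhovik [6, Theorem 3.8]. Simplicial cones also occur in the separation of star-shaped sets by min-type functions, developed by Shveidel and Rubinov (see [8]). All the statements below are Ginchev's, and our contribution concerns only their proofs.

Section 2 contains the definitions. Section 3 proves the main theorem, using no cited result, and then treats $k\ge n+1$. Section 4 applies it to functions with bounded domain. Section 5 compares the two proofs.

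## 2 Preliminaries

Put $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$, and fix $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $x^0\in\mathbb R^n$. The value $f(x^0)=+\infty$ is allowed. The letter $c$ always denotes a real number.

The class $\mathcal H_k^0(x^0)$ consists of the functions
$$h(x)=\min_{1\le i\le k}\langle l^i,x\rangle-\gamma,\qquad\text{where } \gamma\in\mathbb R,\quad \langle l^1,x^0\rangle=\dots=\langle l^k,x^0\rangle .$$
In other words, its members are the minima of $k$ affine functions which agree with one another at $0$ and at $x^0$. The function $f$ is *$\mathcal H_k^0$-convex at $x^0$* if
$$f(x^0)=\sup\{h(x^0)\mid h\in\mathcal H_k^0(x^0),\ h\le f\}.$$
The class is closed under subtraction of constants, so this means:
$$\text{for every } c<f(x^0) \text{ there is } h\in\mathcal H_k^0(x^0) \text{ with } h\le f \text{ and } h(x^0)=c. \tag{2.1}$$

The (global) *calmness* of $g:\mathbb R^n\to\mathbb R_{+\infty}$ at a point $y$ where $g$ is finite is
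$$\operatorname{Calm}g(y)=\inf_{x\ne y}\frac{g(x)-g(y)}{\|x-y\|}.$$

Let $L$ be a linear subspace containing $x^0$, so that $x^0+L=L$, and let $\zeta\in\mathbb R^n$. Following [5], we modify $f$ in two ways:
$$f_{x^0,c}(x)=\begin{cases}c,&x=x^0,\\ f(x),&x\ne x^0,\end{cases}\qquad
f_{x^0,c,L,\zeta}(x)=\begin{cases}c+\langle\zeta,x-x^0\rangle,&x\in L,\\ f(x),&x\notin L.\end{cases}$$
The relation $\zeta\in\partial f_{x^0,c}|_L(x^0)$ means that $f_{x^0,c}(y)\ge c+\langle\zeta,y-x^0\rangle$ for all $y\in L$. The uniform calmness condition is
$$\mathbb C(f,x^0,c,L,\zeta):\qquad \inf_{z\in L}\operatorname{Calm}f_{x^0,c,L,\zeta}(x^0+z)>-\infty .$$

## 3 $\mathcal H_k^0$-convexity and Calmness

**Theorem 3.1** ([5, Theorem 3.1]). *For $f:\mathbb R^n\to\mathbb R_{+\infty}$, $x^0\in\mathbb R^n$ and an integer $1\le k\le n$, the following are equivalent.*

(i) *$f$ is $\mathcal H_k^0$-convex at $x^0$.*

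(ii) *For each $c<f(x^0)$, condition $\mathbb C(f,x^0,c,L,\zeta)$ holds for some subspace $L\ni x^0$ of dimension $n+1-k$ and some $\zeta\in\partial f_{x^0,c}|_L(x^0)$.*

*Proof.* Write $g=f_{x^0,c,L,\zeta}$. This function is affine on $L$, equals $f$ off $L$, and has $g(x^0)=c<f(x^0)$. By the definitions, the subgradient condition is therefore equivalent to
$$g\le f, \tag{3.1}$$
and condition $\mathbb C(f,x^0,c,L,\zeta)$ says that, for some $C\ge0$,
$$g(x)\ge g(y)-C\|x-y\|\qquad\text{for all } x\in\mathbb R^n,\ y\in L. \tag{3.2}$$

*Necessity.* Given $c<f(x^0)$, take $h=\min_i\langle l^i,\cdot\rangle-\gamma$ as in (2.1). The $k-1$ homogeneous equations $\langle l^1,x\rangle=\dots=\langle l^k,x\rangle$ hold at $x^0$, and hence on some subspace $L\ni x^0$ of dimension $n+1-k\ge 1$. Take $\zeta=l^1$. Then $g=h$ on $L$ and $g=f$ elsewhere, so $h\le g\le f$. This gives (3.1). Since $h$ is Lipschitz with constant $C=\max_i\|l^i\|$, it also gives (3.2):
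$$g(x)\ge h(x)\ge h(y)-C\|x-y\|=g(y)-C\|x-y\|.$$

*Sufficiency.* Given $c<f(x^0)$, take $L$, $\zeta$ and $C$ satisfying (3.1) and (3.2). Choose a basis $v^1,\dots,v^{k-1}$ of a complement of $L$, and define $v^k$ by $v^1+\dots+v^k=0$. (For $k=1$ the basis is empty and $v^1=0$.) Any $k-1$ of these vectors span the complement, and so form a basis of it. Hence the formula
$$a_i\Big(y+\sum_{j\ne i}t_jv^j\Big)=g(y)-C\sum_{j\ne i}t_j\|v^j\|\qquad(y\in L,\ t_j\in\mathbb R)$$
defines affine functions $a_1,\dots,a_k$ on $\mathbb R^n$. They all equal $g$ on $L$, which contains $0$ and $x^0$. Thus $h=\min_i a_i$ belongs to $\mathcal H_k^0(x^0)$, and $h(x^0)=c$.

Write any $x\in\mathbb R^n$ as $y+\sum_{j=1}^k t_jv^j$ with $y\in L$. Subtracting the smallest $t_j$ from all the coefficients does not change $x$. We may therefore assume that every $t_j\ge0$ and that $t_i=0$ for some $i$. By (3.1), (3.2) and the triangle inequality,
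$$f(x)\ \ge\ g(y)-C\Big\|\sum_{j\ne i}t_jv^j\Big\|\ \ge\ a_i(x)\ \ge\ h(x).$$
This proves (2.1). □

The same argument covers the remaining values of $k$.

**Corollary 3.2** ([5, Theorems 3.6 and 3.7]). *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $k\ge n+1$.*

(a) *At a point $x^0\neq0$, the $\mathcal H_k^0$-convexity of $f$ is equivalent to its $\mathcal H_n^0$-convexity.*

(b) *At $0$, it is equivalent to having $\operatorname{Calm}f_{0,c}(0)>-\infty$ for every $c<f(0)$. In particular, it does not depend on $k\ge n+1$.*

*Proof.* The classes $\mathcal H_k^0(x^0)$ increase with $k$, since terms of a minimum may be repeated. For any $k$, the necessity argument gives (3.1) and (3.2) with $L=\mathbb Rx^0$, because the functions $\langle l^i,\cdot\rangle$ agree on this subspace. Conversely, from these two inequalities the sufficiency argument produces a minorant in $\mathcal H_m^0(x^0)$ with value $c$ at $x^0$, where $m=1+\operatorname{codim}L$.

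If $x^0\ne0$, then $m=n$, which proves (a). If $x^0=0$, then $m=n+1$ and $g=f_{0,c}$. In this case (3.1) is automatic, and (3.2) says that $\operatorname{Calm}f_{0,c}(0)>-\infty$. This proves (b). □

## 4 Lower Semicontinuous Functions with Bounded Domain

Inequality (3.2) also shortens the application given in [5], where the auxiliary notion of uniform lower semicontinuity can now be avoided.

The restriction $f|_L$ is called *convex at* $x^0\in L$ if $f(x^0)\le\sum_i\lambda_if(y^i)$ whenever $x^0=\sum_i\lambda_iy^i$ is a finite convex combination of points of $L$ with positive weights. We use two standard facts:

- Each point of the convex hull of a set in $\mathbb R^d$ is a convex combination of $d+1$ points of that set (Carathéodory's theorem, [7, Theorem 17.1]).
- A lower semicontinuous (lsc) convex function $\mathbb R^d\to[0,+\infty]$ is the supremum of its affine minorants [7, Theorem 12.1].

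**Theorem 4.1** (pointwise form of [5, Theorem 4.6]). *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc, let $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ be bounded, and let $1\le k\le n$. If $f|_L$ is convex at $x^0$ for some subspace $L\ni x^0$ of dimension $n+1-k$, then $f$ is $\mathcal H_k^0$-convex at $x^0$.*

*Proof.* Being lsc and infinite outside a compact set, $f$ is bounded below. After adding a constant we may assume $f\ge0$. Fix $c<f(x^0)$, and let $E\subset L\times\mathbb R$ be the closed convex hull of the epigraph of $f|_L$.

We claim that $(x^0,c)\notin E$. Otherwise this point is the limit, as $\nu\to\infty$, of convex combinations $\sum_i\lambda_{\nu,i}(y^{\nu,i},r_{\nu,i})$ of $\dim L+2$ points of the epigraph. Since $\operatorname{dom}f$ is bounded, along a subsequence $\lambda_{\nu,i}\to\lambda_i$ and $y^{\nu,i}\to y^i\in L$. Then $x^0=\sum_i\lambda_iy^i$. Lower semicontinuity and $r_{\nu,i}\ge f(y^{\nu,i})\ge0$ give
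$$\sum_{\lambda_i>0}\lambda_if(y^i)\le c<f(x^0),$$
contrary to convexity at $x^0$.

Thus $E$ is the epigraph of a nonnegative lsc convex minorant of $f|_L$ whose value at $x^0$ exceeds $c$. Some affine minorant of $f|_L$ therefore exceeds $c$ at $x^0$. Lowering it, we obtain $a(x)=c+\langle\zeta,x-x^0\rangle$ with $a<f$ on $L$. In particular, $g=f_{x^0,c,L,\zeta}$ satisfies (3.1).

The set $K=\{x\in\mathbb R^n\mid f(x)\le a(x)\}$ is compact and disjoint from $L$. On $K$ the function $a-g=a-f$ is bounded above, and $\operatorname{dist}(\cdot,L)$ is bounded away from zero. Off $K$ we have $a-g\le0$. Hence $a-g\le D\operatorname{dist}(\cdot,L)$ on $\mathbb R^n$ for some $D\ge0$. For $x\in\mathbb R^n$ and $y\in L$ it follows that
$$g(x)\ge a(x)-D\|x-y\|\ge g(y)-(D+\|\zeta\|)\|x-y\|.$$
This is (3.2), so Theorem 3.1 applies. □

## 5 Comments

Both proofs of sufficiency ultimately rest on the fact that $k$ vectors can positively span a space of dimension $k-1$, and the two constructions are related by polarity. In [5] the vectors determine the gradients of the affine pieces. They must be large enough for their convex hull to contain a ball, and a comparison of support functions converts this inclusion into an inequality. Here the vectors generate the cones on which the pieces are used, so any basis of any complement of $L$ will do. The enclosing simplex, the support functions, the orthogonal projections and the orthonormal expansions all drop out, as does the computation showing that the pieces agree at $x^0$.

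Our comparison is with [5], which contains the only earlier proof of Theorem 3.1 for general $k$ known to us. The account of [1], [2] and [4] in the Introduction relies on abstracts and on the description in [5].
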